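# Exact Contraction Rates and a Critical Width for Depth Selection in Rough Deep Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth of a deep Gaussian process (DGP) is often chosen by marginal likelihood, in the hope that it reflects the compositional structure of the regression function. We show that it can be dictated by the kernel and the dimensions alone. We consider fixed-scale Matérn layers of regularity $\alpha<1$, with input dimension $d$ and hidden width $w\ge 2\alpha^2/(1-\alpha)$, a restriction that is vacuous for $\alpha\le1/2$. For every depth and every sufficiently smooth nonconstant regression function, we determine the fractional posterior contraction rate up to constant factors. The exponent does not depend on the function, and it reveals a critical width $(d-\alpha)/(1-\alpha)$. Above this width, the fractional posterior selects one layer. Below it, each added layer improves the rate polynomially, and under a geometric or Poisson depth prior the posterior depth grows at least like $\ln\ln n$, even for a linear truth. Under stronger width and smoothness conditions, the depth also diverges under the standard posterior. For $\alpha>1$ and $d=w=1$, we find the exact fractional rate exponent at a step function and show that the depth diverges there too.

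*Keywords: deep Gaussian processes, depth selection, lower bounds, marginal likelihood, posterior contraction*

## 1 Introduction

A deep Gaussian process (DGP) is a prior on regression functions obtained by composing independent Gaussian process (GP) layers,
$$F=f_J\circ\cdots\circ f_1 .$$
Damianou and Lawrence (2013) proposed choosing the depth $J$ through a bound on the marginal likelihood, expecting the Bayesian Occam's razor to discard unnecessary layers. Zhu and Luo (2026) instead shrink such layers toward the identity with an explicit penalty. They leave automatic depth selection open, and they ask for the optimal rate in their step-function example and for techniques that identify optimal rates.

These questions share one difficulty. An upper bound on a contraction rate needs only one good decomposition of the truth. To compare two depths, one must also bound the prior mass of *all* approximate decompositions. Because the layers are not identified, these include arbitrary stretchings, foldings and collapses of the hidden spaces.

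We prove such a bound and show that it is sharp in a wide range of cases. Take the exponential kernel, hidden width equal to the input dimension $d\ge2$, and any nonconstant Lipschitz truth. The fractional posterior of depth $J$ then contracts at exactly the rate
$$n^{-1/(2+\kappa_J)},\qquad \kappa_J=2+\frac{d-1}{1-2^{-J}} .$$
Since $\kappa_J$ is strictly decreasing, the fractional marginal likelihood prefers $J+1$ layers to $J$ layers for every $J$. Our results are as follows.

- **Exact prior mass and rates.** Theorem 3.1 bounds the prior mass near any truth whose values have a nonsingular law. Under explicit conditions on the architecture and on smoothness, Theorem 3.2 matches this bound and Theorem 4.1 gives the exact fractional rate. For equal widths, Theorem 4.2 shows that the hidden layers collapse volume progressively.
- **A critical width for depth selection.** For rough kernels satisfying a width condition, and smooth nonconstant truths, Theorem 5.1 shows that the fractional posterior depth tends to infinity below a critical width and to one above it. Theorem 5.2 proves divergence for the standard posterior under stronger conditions.
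- **Smooth kernels.** For $\alpha>1$ and equal widths, Corollary 5.2 shows that the fractional posterior assigns a smooth nonconstant truth at least $\log_\alpha d-O(1)$ layers. Theorem 5.3 gives the exact exponent for the one-dimensional step function.

**Related Literature.** Finocchio and Schmidt-Hieber (2023), Bachoc and Lagnoux (2021), and Castillo and Randrianarisoa (2025) bound DGP contraction rates from above, using constrained layers or random length scales. Zhu and Luo (2026) give upper bounds for fixed-scale Matérn layers, in a framework limited to rates no faster than $n^{-\alpha/(2\alpha+d)}$. Two devices in their Corollaries 5.1 and 5.4 are the starting point of our construction: a hidden layer can rescale its input, and it can map the input into a thin strip. For a single GP, matching lower bounds are due to Castillo (2008), whose passage from prior mass to posterior lower bounds we use. Aurzada and Lifshits (2009) compute centered small ball exponents of iterated one-dimensional processes. In the centered problem, no signal has to pass through the layers.

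Duvenaud et al. (2014), Dunlop et al. (2018), and Kozdoba and Mannor (2026) study the prior as the depth grows. Pleiss and Cunningham (2021) study the drawbacks of large width. Our divergence results are similar in spirit to the inconsistency for the number of mixture components proved by Miller and Harrison (2014). The proof of Theorem 3.1 combines a packing inequality with two known ideas. One is the use of local nondeterminism in small ball estimates (Monrad and Rootzén, 1995). The other is that conditioning on a not too unlikely event barely changes some coordinate, as in Raz (1998).

**Organization.** Section 2 defines the model, and Section 3 determines the prior mass. Section 4 treats fixed depth, and Section 5 treats depth selection and examples. All proofs are in the supplementary material.

## 2 Model Definition and Preliminaries

### 2.1 Deep Gaussian Processes

Let $\mathcal X=[-1,1]^d$, and let $\mu_X$ be a probability measure on $\mathcal X$ whose density is bounded above and away from zero. The data $\mathcal D_n$ consist of $n$ independent pairs
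$$Y_i=f^*(X_i)+\varepsilon_i,\qquad X_i\sim\mu_X,\quad \varepsilon_i\sim N(0,\sigma^2),$$
where $\varepsilon_i$ is independent of $X_i$ and $\sigma$ is known.

A Matérn process of regularity $\alpha>0$ on $\mathbb R^q$ is a centered stationary GP with spectral density proportional to $(\lambda^2+|\xi|^2)^{-\alpha-q/2}$. The variance and $\lambda>0$ are fixed throughout. The case $\alpha=1/2$ is the exponential kernel.

Under the prior $\Pi_J$, the tuple $\theta=(f_1,\dots,f_J)$ consists of maps
$$\mathbb R^d\xrightarrow{f_1}\mathbb R^w\xrightarrow{f_2}\cdots\xrightarrow{f_{J-1}}\mathbb R^w\xrightarrow{f_J}\mathbb R$$
whose coordinates are independent Matérn processes of regularity $\alpha$. For $J=1$, this is a single GP on $\mathbb R^d$. We write $H_0=\mathrm{id}$, $H_j=f_j\circ\cdots\circ f_1$ and $F=H_J$. The architecture of Zhu and Luo (2026) has $w=d$.

Let $\Lambda_n(f)$ be the likelihood ratio of $f$ to $f^*$. For $\rho\in(0,1]$, the normalized marginal likelihood and the posterior are
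$$\mathcal E_{J,\rho}=\int\Lambda_n(F)^\rho\,d\Pi_J,\qquad \Pi_{J,\rho}(d\theta\mid\mathcal D_n)=\mathcal E_{J,\rho}^{-1}\Lambda_n(F)^\rho\,\Pi_J(d\theta).$$
The posterior is called *fractional* if $\rho<1$ and *standard* if $\rho=1$. Given a depth prior with $\pi_J>0$ for all $J\ge1$, we write $\Pi_\rho(\cdot\mid\mathcal D_n)$ for the joint posterior of $(J,\theta)$. It gives depth $J$ a mass proportional to $\pi_J\mathcal E_{J,\rho}$.

### 2.2 Function Spaces and Norms

We write $C^\beta$ for the Hölder space on $\mathcal X$, with Lipschitz derivatives of order $\beta-1$ when $\beta$ is an integer. Error is measured by
$$\ell(f)^2=\int\min\{1,(f-f^*)^2\}\,d\mu_X .$$
When it is small, $\ell(f)^2$ is comparable to the Rényi divergence per observation, the usual loss for fractional posteriors (Bhattacharya et al., 2019).

**Assumption 2.1 (Nondegenerate truth).** The law of $f^*(X)$, for $X\sim\mu_X$, is not singular with respect to Lebesgue measure.

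By the coarea formula, every nonconstant Lipschitz function satisfies this assumption.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or $\epsilon$. They may depend on $J$ unless stated otherwise. Limits of posterior probabilities are in probability under the sampling model.

## 3 Prior Mass of a DGP

### 3.1 The Exponent

Put $S_J=\alpha+\alpha^2+\cdots+\alpha^{J-1}$, with $S_1=0$, and define
$$\kappa_J=\frac{w+S_J}{S_J+w\alpha^J/d}.\tag{1}$$

The following calculation motivates this definition. Suppose that we aim at accuracy $1/N$ and allow each layer an event of probability $e^{-K}$. Such an event can pin a layer on about $K$ cells. On cells of side $r$, fluctuations of size $r^\alpha$ remain. If layer $j$ has fluctuations of size $\delta_j$ and must keep $N$ values of $f^*$ distinguishable, its image needs volume $N\delta_j^w$. Cutting this volume into $K$ cells gives the recursion
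$$r_0=K^{-1/d},\qquad \delta_j=r_{j-1}^\alpha,\qquad r_j=\delta_j\,(N/K)^{1/w}.\tag{2}$$
Its solution satisfies, for $0\le k<J$,
$$\delta_J=r_k^{\alpha^{J-k}}(N/K)^{S_{J-k}/w}.\tag{3}$$
Taking $k=0$, we find that $\delta_J=1/N$ exactly when $K=N^{\kappa_J}$.

For $\alpha<1$, formula (1) shows that $\kappa_J$ is the weighted average of
$$\kappa_1=\frac d\alpha\qquad\text{and}\qquad\kappa_\infty=1+\frac{w(1-\alpha)}{\alpha}$$
with weights proportional to $\alpha^{J-1}/\kappa_1$ and $(1-\alpha^{J-1})/(\kappa_\infty-1)$. In particular, $\kappa_J\ge1/\alpha$. Define the *critical width*
$$w_c=\frac{d-\alpha}{1-\alpha}.$$
Then $\kappa_J$ is strictly decreasing if $w<w_c$ and strictly increasing if $w>w_c$. In both cases, uniformly in $J$,
$$|\kappa_J-\kappa_\infty|\asymp\alpha^J.\tag{4}$$

### 3.2 Matching Bounds

The first theorem says that no behavior of the hidden layers improves on (2).

**Theorem 3.1 (Upper bound on prior mass).** Let $\alpha>0$ and $\kappa_J>1$, and let Assumption 2.1 hold. There are $c,\epsilon_0>0$ such that
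$$\Pi_J(\ell(F)\le\epsilon)\le\exp(-c\,\epsilon^{-\kappa_J}),\qquad0<\epsilon\le\epsilon_0 .$$
If $\alpha<1$, then $c$ and $\epsilon_0$ can be chosen independently of $J$.

To attain this bound, we send $f^*$ along a sequence of long thin tubes. The next assumption ensures that the required stretching is affordable.

**Assumption 3.1 (Architecture).** We have $\kappa_J>1$, and at least one of the following holds:

- (a) $\kappa_J\ge\kappa_1$;
- (b) $\kappa_J\ge3$;
- (c) $\alpha<1$ and $w\ge2\alpha^2/(1-\alpha)$.

When $\alpha\le1/2$, the assumption holds for all $d$, $w$ and $J$.

**Theorem 3.2 (Lower bound on prior mass).** Let Assumption 3.1 hold, and let $f^*\in C^\beta$ with $\beta\ge d/\kappa_J$. Then
$$\Pi_J(\|F-f^*\|_\infty\le\epsilon)\ge\exp\{-CJ(J/\epsilon)^{\kappa_J}\},\qquad0<\epsilon\le1 .$$
If (c) holds and $\beta\ge d/\min(\kappa_1,\kappa_\infty)$, then $C$ can be chosen independently of $J$.

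## 4 Function-level Contraction and Layerwise Collapse

**Theorem 4.1 (Exact rate).** Fix $J$ and $\rho<1$. Let Assumptions 2.1 and 3.1 hold, and let $f^*\in C^\beta$ with $\beta\ge d/\kappa_J$. Put $\epsilon_n=n^{-1/(2+\kappa_J)}$. Then, for some $c,C>0$,
$$\Pi_{J,\rho}(c\epsilon_n\le\ell(F)\le C\epsilon_n\mid\mathcal D_n)\to1 .$$
Moreover, with probability tending to one,
$$c\,n^{\kappa_J/(2+\kappa_J)}\le-\ln\mathcal E_{J,\rho}\le C\,n^{\kappa_J/(2+\kappa_J)} .$$

The lower bound on $\ell(F)$ holds at each individual truth. Thus a linear function and an intricate composition of smooth maps are learned at the same rate.

The next theorem describes how the posterior uses its hidden layers. Its conclusion is invariant under rigid motions of the hidden spaces.

**Theorem 4.2 (Progressive collapse).** In the setting of Theorem 4.1, suppose that $w=d\ge2$ and that $f^*(X)$ has a Lebesgue density. For every $p>0$, there is $C$ such that the following has posterior probability tending to one. For each $1\le k<J$, there is a set $V_k\subset\mathbb R^d$ with
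$$\mu_X(H_k^{-1}(V_k))\ge1-p,\qquad \operatorname{vol}(V_k)\le C\,\epsilon_n^{(d-1)(1+S_k)/(1+S_J)} .$$

Each hidden layer reduces the region on which the next layer has to be controlled. This is how a layer that is unnecessary for representing $f^*$ can raise the marginal likelihood.

## 5 Automatic Depth Selection

### 5.1 General Theory

**Theorem 5.1 (Critical width).** Let $\rho<1$ and $\alpha<1$, and let Assumption 2.1 hold.

(i) Suppose that $2\alpha^2/(1-\alpha)\le w<w_c$, that $f^*\in C^{d/\kappa_\infty}$, and that $\ln(1/\pi_J)\le e^{CJ}$ for some $C$. Then, for every $\gamma>0$,
$$\Pi_\rho\Big(J\ge(1-\gamma)\frac{\ln\ln n}{\ln(1/\alpha)}\;\Big|\;\mathcal D_n\Big)\to1 .$$
Moreover, with posterior probability tending to one, $\ell(F)$ is within a fixed power of $\ln\ln n$ of $n^{-1/(2+\kappa_\infty)}$.

(ii) Suppose that $w>w_c$ and $f^*\in C^\alpha$. Then $\Pi_\rho(J=1\mid\mathcal D_n)\to1$.

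The condition on $\pi_J$ covers geometric and Poisson priors. Equal widths $w=d\ge2$ always lie below $w_c$.

The standard posterior needs a different argument. When $\rho=1$, independent centered perturbations of size $\epsilon$ at the design points cost only $n\epsilon^4$ in log marginal likelihood, instead of $n\epsilon^2$. Deep compositions of rough layers can produce such perturbations.

**Theorem 5.2 (Standard posterior).** Let $\alpha<1$ and $w<w_c$, and suppose that
$$\kappa_\infty\ge\max\Big\{4,\ \frac{6\kappa_1}{\kappa_1+3}\Big\}.\tag{5}$$
Let $f^*\in C^{2d/\kappa_\infty}$ satisfy Assumption 2.1. Then $\Pi_1(J\le J_0\mid\mathcal D_n)\to0$ for every $J_0$. Moreover, for every $\gamma>0$,
$$\Pi_1\big(n^{-\gamma}\le n^{1/(4+\kappa_\infty)}\,\ell(F)\le n^{\gamma}\;\big|\;\mathcal D_n\big)\to1 .$$

### 5.2 Applications of the General Theory

For $w=d$, formula (1) becomes
$$\kappa_J=\frac1\alpha\Big(1+\frac{d-1}{1+\alpha+\cdots+\alpha^{J-1}}\Big).\tag{6}$$

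**The Exponential Kernel.**

**Corollary 5.1.** Let $\alpha=1/2$ and $w=d\ge2$, and let $f^*$ be nonconstant and Lipschitz.

(i) For $\rho<1$ and every $J$, we have $\mathcal E_{J+1,\rho}/\mathcal E_{J,\rho}\to\infty$ in probability. Under a geometric depth prior, the posterior depth is at least $(1-o(1))\log_2\ln n$, and the rate is $n^{-1/(d+3)+o(1)}$.

(ii) If also $d\ge3$ and $f^*\in C^2$, then the depth diverges under the standard posterior, whose rate is $n^{-1/(d+5)+o(1)}$.

For comparison, the fractional rate of one layer is $n^{-1/(2d+2)}$.

**Smooth Kernels in High Dimension.**

**Corollary 5.2.** Let $\rho<1$, $\alpha>1$ and $w=d\ge3\alpha$, and let $f^*$ be infinitely differentiable and nonconstant. Let $J^*$ be the largest $J$ with $1+\alpha+\cdots+\alpha^{J-1}\le(d-1)/(3\alpha-1)$. Then $\Pi_\rho(J\ge J^*\mid\mathcal D_n)\to1$.

For example, with the Matérn-$3/2$ kernel and $d=100$, a nonconstant linear function is assigned at least six layers.

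**Local Structures.** Corollary 5.3 of Zhu and Luo (2026) gives the rate $n^{-\alpha/(2\alpha+3)}$ for a step function when $J\ge4\alpha^2/3$, and they ask whether it is optimal. Assumption 2.1 fails for this truth, and the exponent is different.

**Theorem 5.3 (Step function).** Let $\alpha>1$, $d=w=1$ and $f^*(x)=\operatorname{sgn}x$. Put
$$e_J=\frac{\alpha(J-1)+1}{2\alpha(J+1)+2}.$$
For every $J$, $\rho<1$ and $\gamma>0$,
$$\Pi_{J,\rho}\big(n^{-e_J-\gamma}\le\ell(F)\le Cn^{-e_J}\;\big|\;\mathcal D_n\big)\to1 .$$
For every $\rho\in(0,1]$ and every $J_0$, we have $\Pi_\rho(J\le J_0\mid\mathcal D_n)\to0$.

We have $e_J>\alpha/(2\alpha+3)$ as soon as $J>4\alpha/3+1-1/\alpha$, and this threshold is below $4\alpha^2/3$. For $\alpha>1$, the unpenalized DGP is therefore polynomially faster than the earlier bound.

## 6 Conclusion

**Depth and structure.** In the settings of Theorems 5.1 and 5.2, the limiting behavior of the selected depth is the same for all sufficiently smooth nonconstant truths. A large selected depth is then no evidence of compositional structure, and a selected depth of one is no evidence against it.

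**Remaining cases.** Our results use fixed kernel hyperparameters and a known noise level. We have not determined the selected depth at $w=w_c$, the exponent when Assumption 3.1 fails, or the fixed-depth exponent of the standard posterior. The bound of order $\ln\ln n$ on the depth is one-sided.

---

# Supplementary Material

## A Preliminaries

### A.1 Small Ball Probability

We call $-\ln\mathbb P(A)$ the *cost* of an event $A$. We use four standard facts about a centered GP.

- Adding an independent centered GP cannot increase the probability of a symmetric convex set (Anderson's inequality).
- The cost of an intersection of closed symmetric convex sets is at most the sum of their costs (Royen, 2014).
- Shifting a symmetric set by an element $h$ of the reproducing kernel Hilbert space (RKHS) increases its cost by at most $\|h\|^2/2$.
- On $[0,1]^q$, the centered sup-norm ball of radius $u\le1/2$ has cost $O(u^{-q/\alpha})$ for the Matérn process and $O(\ln^{q+1}(1/u))$ for the squared exponential process (van der Vaart and van Zanten, 2011).

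Let $Z$ be a Matérn process on $\mathbb R^q$ with spectral density $m$. Its RKHS $\mathcal H$ is the Sobolev space of order $\alpha+q/2$, with an equivalent norm. Fix a smooth radial function $\chi$ with $1_{\{|\xi|\le1\}}\le\chi\le1_{\{|\xi|\le2\}}$.

**Lemma A.1.** Let $0<r\le\delta\le1$.

(i) If $P$ is finite and $\operatorname{dist}(z,P)\ge r$, then the conditional standard deviation of $Z(z)$ given $Z|_P$ is at least $c_0r^\alpha$, for a constant $c_0\in(0,1]$.

(ii) The event that $|Z|\le r^\alpha$ on a cube of side $\delta$ has cost $O\big((\delta/r)^q+\ln^{q+1}(e/r)\big)$.

(iii) Let $q=d$ and $f^*\in C^\beta$ with $0<\beta<\alpha+d/2$. There is a function $g$, with Fourier transform supported in $\{|\xi|\le1/r\}$, such that $|g-f^*|\lesssim r^\beta$ on $\mathcal X$ and $\|g\|_{\mathcal H}\lesssim r^{\beta-\alpha-d/2}$.

(iv) Fix $b\ge1$. For $\tau>0$, there is a smooth function $h$ equal to $z_1$ on $[-b\tau,b\tau]\times[-1,1]^{q-1}$, with $\|h\|_{\mathcal H}^2\lesssim\max(1,\tau)^3$. Each of its derivatives is $O(\max(1,\tau))$.

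*Proof.* (i) A rescaled smooth bump equals one at $z$, vanishes on $P$, and has RKHS norm $O(r^{-\alpha})$. By the reproducing property and the Cauchy–Schwarz inequality, every linear predictor of $Z(z)$ from $Z|_P$ has root mean square error at least the reciprocal of this norm.

(ii) The spectral density of $Z(\delta\,\cdot)$ is at most $C\delta^{2\alpha}m(\xi)+C\delta^{-q}e^{-|\xi|^2}$. By Anderson's inequality, it suffices to control the sum of an independent Matérn process and squared exponential process, with amplitudes $O(\delta^\alpha)$ and $O(\delta^{-q/2})$. Requiring each to be at most $r^\alpha/2$ gives the two terms.

(iii) Extend $f^*$ to a compactly supported $C^\beta$ function. Its Littlewood–Paley block at frequency $2^l$ is $O(2^{-l\beta})$ in both $L^\infty$ and $L^2$. Apply the Fourier multiplier $\chi(2r\xi)$ and sum the geometric series.

(iv) Multiply $z_1$ by a smooth cutoff of scale $\max(1,\tau)$ in the first coordinate and scale one in the others. ∎

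**Lemma A.2.** For $0<r\le1$, write $Z=Z^{\rm lo}+Z^{\rm hi}$, where the summands are independent with spectral densities $m(\xi)\chi(r\xi)$ and $m(\xi)(1-\chi(r\xi))$.

(i) For $u\le1$, the event that $|Z^{\rm lo}|\le u$ on a cube of side $r$ has cost $O(\ln^{q+1}(e/(ru)))$.

(ii) For every $p\ge0$,
$$|\operatorname{Cov}(Z^{\rm hi}(z),Z^{\rm hi}(z'))|\le C_p\,r^{2\alpha}(1+|z-z'|/r)^{-p},$$
$$\operatorname{Var}(Z^{\rm hi}(z)-Z^{\rm hi}(z'))\ge c\min(r,|z-z'|)^{2\alpha}.$$

(iii) On a cube of side $r$, we have $\mathbb P(\sup|Z^{\rm hi}|>tr^\alpha)\le Ce^{-ct^2}$.

*Proof.* The spectral density of $Z^{\rm lo}(r\,\cdot)$ is at most $Cr^{-q}e^{-|\xi|^2}$, which gives (i) as above.

The spectral density of $r^{-\alpha}Z^{\rm hi}(r\,\cdot)$ vanishes for $|\xi|\le1$ and is comparable to $|\xi|^{-2\alpha-q}$ for $|\xi|\ge2$. Its derivatives of every order are bounded in $L^1$, uniformly in $r$. Integration by parts gives the covariance bound. Restricting the spectral integral to $|\xi|\ge2\max(1,r/|z-z'|)$ gives the variance bound. Part (iii) follows from Dudley's bound and Gaussian concentration. ∎

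### A.2 Likelihood Bounds

**Lemma A.3.** Let $\Pi$ be any prior on $F$ and let $\epsilon\le1$. Both may depend on $n$.

(i) If $\rho\le1$ and $n\epsilon^2\to\infty$, then, with probability tending to one,
$$\int\Lambda_n^\rho\,d\Pi\ge e^{-Cn\epsilon^2}\,\Pi\big(\|F-f^*\|_{L^2(\mu_X)}\le\epsilon,\ \|F-f^*\|_\infty\le3\big).$$

(ii) For $\rho\le1$, we have $\mathbb E\int_A\Lambda_n^\rho\,d\Pi\le\Pi(A)$. For $\rho<1$, we also have $\mathbb E\int_{\ell(F)>\epsilon}\Lambda_n^\rho\,d\Pi\le e^{-cn\epsilon^2}$.

(iii) If $n\epsilon^4\to\infty$, then $\int_{\ell(F)>\epsilon}\Lambda_n\,d\Pi\le e^{-cn\epsilon^4}$ with probability tending to one.

*Proof.* (i) Average $\ln\Lambda_n(F)$ over the prior conditioned on the displayed set. This average has mean at least $-n\epsilon^2/(2\sigma^2)$ and variance $O(n\epsilon^2)$. Apply the inequalities of Jensen and Chebyshev.

(ii) Both claims follow from
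$$\mathbb E\Lambda_n(f)^\rho=\Big(\int e^{-\rho(1-\rho)(f-f^*)^2/(2\sigma^2)}\,d\mu_X\Big)^n .$$

(iii) Let $T=n^{-1}\sum_i\exp\{-(Y_i-f^*(X_i))^2/(2\sigma^2)\}$. When the regression function is $f$, its mean is
$$2^{-1/2}\int e^{-(f-f^*)^2/(4\sigma^2)}\,d\mu_X\le2^{-1/2}-2c'\ell(f)^2 .$$
Put $\Omega=\{T\ge2^{-1/2}-c'\epsilon^2\}$. By Hoeffding's inequality, $\Omega$ has probability tending to one under $f^*$, and probability at most $e^{-2cn\epsilon^4}$ under every $f$ with $\ell(f)>\epsilon$. The latter probability equals $\mathbb E[1_\Omega\Lambda_n(f)]$. Integrate over $\Pi$ and use Markov's inequality. ∎

## B Proofs for Section 3

### B.1 Passing One Input through the Layers

**Proposition B.1.** Let $\nu$ be a probability measure on $\mathcal X$ under which $f^*(X)$ has a bounded density. Fix $p\in(0,1]$ and put $\gamma=p/7$. Let $0\le k<J$, $0<r\le1$ and $\epsilon>0$, and let $M\ge1/\epsilon$ be an integer. Suppose that every tuple in a measurable set $A$ satisfies
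$$\nu(|F-f^*|>\epsilon)\le\gamma,\tag{7}$$
$$\nu\big(\operatorname{dist}(H_k(X),P)\ge r\big)\ge p\quad\text{for every set $P$ of at most $M$ points.}\tag{8}$$
If $\Pi_J(A)\ge e^{-\gamma^2M}$, then
$$\epsilon\ge c\,r^{\alpha^{J-k}}(M\epsilon)^{-S_{J-k}/w}.\tag{9}$$
The constant $c>0$ does not depend on $A$, $r$, $\epsilon$ or $M$. If $\alpha<1$, it does not depend on $J$ or $k$ either.

*Proof.* **Step 1: reduction to a Markov chain.** Draw auxiliary inputs $x_1,\dots,x_M$ independently from $\nu$ and independently of $\theta$. Let $T_i=(H_0(x_i),\dots,H_J(x_i))$. Let $\mathbb P$ and $\mathbb Q$ be the laws of $(T_1,\dots,T_M)$ when $\theta$ has law $\Pi_J$ and $\Pi_J(\cdot\mid A)$, respectively. Then
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le-\ln\Pi_J(A)\le\gamma^2M.$$

Let $\mathbb H_i$ be the law that draws the *past* $(T_1,\dots,T_{i-1})$ from $\mathbb Q$, and then draws $T_i$ from its conditional law under $\mathbb P$. By the chain rule, the divergences of $\mathbb Q$ from $\mathbb H_i$ on $(T_1,\dots,T_i)$ sum to $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)$. One of them is therefore at most $\gamma^2$. Fix this index and write $\mathbb H=\mathbb H_i$. By Pinsker's inequality, $\mathbb H$ and the corresponding marginal of $\mathbb Q$ are within $\gamma$ in total variation.

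Write $T_i=(Z_0,\dots,Z_J)$ and $y=f^*(Z_0)$. Let $P_j$ be the set of positions of the past trajectories at level $j$. Under $\mathbb Q$, the input $Z_0$ is independent of $\theta$ and of the past. Hence (7) and (8) give
$$\mathbb H(|Z_J-y|\le\epsilon)\ge1-2\gamma,\qquad\mathbb H(\operatorname{dist}(Z_k,P_k)\ge r)\ge p-\gamma.\tag{10}$$

Under the prior, the points at which $f_j$ is evaluated depend only on the inputs and the earlier layers. Given the past, the layers are therefore independent, and $f_j$ is a GP conditioned on its values on $P_{j-1}$. It follows that, under $\mathbb H$ and given the past, $Z_0$ has law $\nu$ and $(Z_j)$ is a Markov chain with transitions
$$Z_j\mid Z_{j-1}=z\ \sim\ N\big(a_j(z),\,v_j(z)^2I\big).$$
Here $a_j$ and $v_j$ are the conditional mean and standard deviation of layer $j$.

**Step 2: isolating noise of a fixed size.** For a constant $c_1\in(0,1]$ chosen below, define deterministic scales by
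$$t_k=r,\qquad s_j=c_0t_{j-1}^\alpha\quad(k<j\le J),\qquad t_j=s_j\Big(\frac{c_1}{(J-j)^2M\epsilon}\Big)^{1/w}\quad(k<j<J).$$
Then $t_j\le s_j\le1$. Let $G_j=\{\operatorname{dist}(Z_j,P_j)\ge t_j\}$.

On $G_{j-1}$, Lemma A.1(i) gives $v_j(Z_{j-1})\ge s_j$. On this event we generate the transition in two stages,
$$U_j\sim N\big(a_j(Z_{j-1}),\,(v_j(Z_{j-1})^2-s_j^2)I\big),\qquad Z_j=U_j+s_j\xi_j,$$
where $\xi_j$ is an independent standard normal vector. Off $G_{j-1}$, set $U_j=Z_j$.

Let $W_j$ be the conditional probability of $\{|Z_J-y|\le\epsilon\}$ given everything generated up to and including $U_j$. Then $(1-W_j)_{k<j\le J}$ is a nonnegative martingale with mean at most $2\gamma$. By Doob's inequality,
$$\mathbb H\big(\min_jW_j<1/2\big)\le4\gamma.\tag{11}$$

**Step 3: a packing inequality.** We claim that, for $k<j<J$,
$$\mathbb H\big(G_{j-1}\cap\{W_j\ge1/2\}\cap G_j^c\big)\le CM\epsilon\,(t_j/s_j)^w.\tag{12}$$
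Condition on the past and write $s=s_j$. Let $D(y',z)$ be the probability that the chain started from $Z_j=z$ ends within $\epsilon$ of $y'$. Then $\int D(y',z)\,dy'=2\epsilon$ for each $z$. Since $y$ has a bounded density,
$$\mathbb E\,D(y,z)\le C\epsilon\qquad\text{for every fixed }z.\tag{13}$$
On $G_{j-1}$, the Markov property gives
$$W_j=(2\pi s^2)^{-w/2}\int D(y,z)\,e^{-|z-U_j|^2/(2s^2)}\,dz .$$

Fix $u\in P_j$. On $G_{j-1}$, because $t_j\le s$, the conditional probability that $|Z_j-u|<t_j$ is at most
$$C(t_j/s)^w\,e^{-|u-U_j|^2/(4s^2)}.$$
If also $W_j\ge1/2$, then the inequality $|z-u|^2\le2|z-U_j|^2+2|u-U_j|^2$ gives
$$e^{-|u-U_j|^2/(4s^2)}\le2W_j\,e^{-|u-U_j|^2/(4s^2)}\le Cs^{-w}\int D(y,z)\,e^{-|z-u|^2/(8s^2)}\,dz .$$
The right side no longer involves $U_j$. By (13), its expectation is at most $C\epsilon$. Summing over the at most $M$ points of $P_j$ proves (12).

**Step 4: conclusion.** The right side of (12) equals $Cc_1/(J-j)^2$. Choose $c_1$, independently of $J$, so that these bounds sum to at most $\gamma$. By (10)–(12), the event $G_{J-1}\cap\{W_J\ge1/2\}$ has probability at least $p-6\gamma>0$.

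On $G_{J-1}$, the scalar $Z_J$ has conditional density at most $1/(s_J\sqrt{2\pi})$, so $W_J\le\epsilon/s_J$. Therefore
$$2\epsilon\ge s_J=c_0\,r^{\alpha^{J-k}}\prod_{l=1}^{J-k-1}\Big[c_0\Big(\frac{c_1}{l^2M\epsilon}\Big)^{1/w}\Big]^{\alpha^l}.$$
This is (9). For $\alpha<1$, the constant is uniform because $\sum_l\alpha^l(1+\ln l)<\infty$. ∎

### B.2 Proof of Theorem 3.1

By Assumption 2.1, there is a Borel set $I\subset\mathbb R$ on which the law of $f^*(X)$ has positive mass and a bounded density. Let $\nu$ be $\mu_X$ conditioned on $\{f^*\in I\}$. Under $\nu$, both $X$ and $f^*(X)$ have bounded densities.

Take $A=\{\ell(F)\le\epsilon\}$, $k=0$ and $p=1/2$. By Markov's inequality, (7) holds with $C_1\epsilon$ in place of $\epsilon$, for a large constant $C_1$ and all $\epsilon\le1/C_1$. By a volume bound, (8) holds with $r=c_2M^{-1/d}$ for a small constant $c_2$.

With these values, (9) rearranges to $M\ge c_3\epsilon^{-\kappa_J}$. Choose $M=\lfloor c_3\epsilon^{-\kappa_J}/2\rfloor$. Since $\kappa_J>1$, this exceeds $1/(C_1\epsilon)$ for small $\epsilon$. Then (9) fails, so $\Pi_J(A)<e^{-M/196}$.

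For $\alpha<1$, all constants are uniform in $J$. Indeed, $\kappa_J\ge1/\alpha$, the sums $S_J$ are bounded, and the exponent $\alpha^J/d+S_J/w$ of $M$ is at least $\alpha/\max(d,w)$. ∎

### B.3 Proof of Theorem 3.2

Let $N\ge2$ and $K=N^{\kappa_J}$. Define $r_j$ and $\delta_j$ by (2), and put $\tau_j=N\delta_j$. Then $r_j\le\delta_j\le1$ and $\tau_J=1$. The sequence $(\delta_j)$ is an orbit of an increasing map, so it is monotone. Let $b=\|f^*\|_\infty+1$, let $\mathbf e$ be the first coordinate vector, and define the tubes
$$\mathcal T_j=[-b\tau_j,b\tau_j]\times[-\delta_j,\delta_j]^{w-1}.$$

We verify below that
$$d/\kappa_J<\alpha+d/2,\qquad(\tau_{j+1}/\tau_j)^2\max(1,\tau_j)^3\le K\quad(1\le j<J).\tag{14}$$
Given (14), apply Lemma A.1(iii) with smoothness $d/\kappa_J$ and $r=r_0$. It yields $g$ with $\|g-f^*\|_\infty\le C_0/N$ and $\|\tau_1g\|_{\mathcal H}^2\lesssim K$. Consider the independent events
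$$\sup_{\mathcal X}|f_1-\tau_1g\,\mathbf e|_\infty\le\delta_1,\qquad\sup_{z\in\mathcal T_j}\Big|f_{j+1}(z)-\frac{\tau_{j+1}}{\tau_j}z_1\mathbf e\Big|_\infty\le\delta_{j+1}\quad(1\le j<J).$$

Take $C_0\ge1$ and $N=(C_0+J)/\epsilon$. On these events, induction shows that the first coordinate of $H_j/\tau_j$ is within $(C_0+j)/N\le1$ of $f^*$, and that $H_j(\mathcal X)\subset\mathcal T_j$ for $j<J$. In particular, $\|F-f^*\|_\infty\le\epsilon$.

The first event has cost $O(K)$ by Lemma A.1(ii). Each tube $\mathcal T_j$ is covered by $O(N)$ cubes of side $\delta_j$. The centered version of each later event therefore has cost
$$O\big(N\{(\delta_j/r_j)^w+\ln^{w+1}N\}\big)=O(K).$$
Its shift costs $O(K)$ by Lemma A.1(iv) and (14). The total cost is $O(JK)$, as required.

It remains to verify (14). Note that $\tau_1=N^{1-\kappa_J/\kappa_1}$.

*Case $\kappa_J\ge\kappa_1$.* Here $d/\kappa_J\le\alpha$ and $\tau_1\le\cdots\le\tau_J=1$. Moreover, $\tau_{j+1}/\tau_j\le\delta_j^{\alpha-1}$. This is at most one if $\alpha\ge1$. If $\alpha<1$, it is at most $\delta_1^{\alpha-1}=K^{\alpha(1-\alpha)/d}\le K^{1/4}$.

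*Case $\kappa_J<\kappa_1$.* Here $N\ge\tau_1\ge\cdots\ge\tau_J=1$, and the second quantity in (14) equals $\tau_j\tau_{j+1}^2$. Under (b), it is at most $N^3\le K$. Under (c), we have
$$\kappa_J\ge\kappa_\infty\ge\max(1+2\alpha,1/\alpha)\ge2.$$
The recursion has the form $\tau_{j+1}=a\tau_j^\alpha$, where $a=\tau_{J-1}^{-\alpha}\le1$. Hence $\tau_j\tau_{j+1}^2\le N^{1+2\alpha}\le K$. Under either condition, $\kappa_J\ge2$, which gives the first inequality in (14).

Finally, under (c), the exponents $\kappa_J$ lie in a fixed compact subset of $(1,\infty)$, and $d/\kappa_J\le\max(\alpha,d/2)$. All the constants above are then uniform in $J$. ∎

## C Proofs of Theorems 4.1, 4.2 and 5.1

*Proof of Theorem 4.1.* Put $K=n\epsilon_n^2=\epsilon_n^{-\kappa_J}$. Theorem 3.2 and Lemma A.3(i) give
$$\mathcal E_{J,\rho}\ge e^{-C'K}\tag{15}$$
with probability tending to one. By Theorem 3.1 and Lemma A.3(ii), for each fixed $a>0$ and all large $n$,
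$$\mathbb E\int_{\ell(F)\le a\epsilon_n}\Lambda_n^\rho\,d\Pi_J\le e^{-ca^{-\kappa_J}K},\qquad\mathbb E\int_{\ell(F)>a\epsilon_n}\Lambda_n^\rho\,d\Pi_J\le e^{-ca^2K}.$$
Use the first bound with small $a$ and the second with large $a$. Markov's inequality and (15) then prove the contraction statement. Taking $a=1$ in both gives
$$\mathbb E\,\mathcal E_{J,\rho}\le2\exp\{-c\,n^{\kappa_J/(2+\kappa_J)}\},\tag{16}$$
which completes the proof. ∎

For $\alpha<1$, the bound (16) requires only Assumption 2.1 and holds uniformly in $J$.

*Proof of Theorem 4.2.* We may assume $p<1$, and it suffices to prove the claim with $2p$ in place of $p$. Since $f^*(X)$ has a density, we can choose $I$ in Section B.2 with $\mu_X(f^*\in I)\ge1-p$. Let $\nu$ be the corresponding conditional law.

Put $N=1/\epsilon_n$ and $K=N^{\kappa_J}$, and use the scales (2). By Theorem 4.1, condition (7) holds with $\epsilon=C_1/N$ and a large constant $C_1$, with posterior probability tending to one.

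Let $M=\lceil C_2K\rceil$, where $\gamma^2C_2$ exceeds the constant $C'$ in (15). Let $A$ be the set of tuples satisfying (7) and (8) with $r=Lr_k$. This set is measurable, since by Fatou's lemma it suffices to check (8) on sets of rational points. By (3), the right side of (9) is at least $cL^{\alpha^{J-k}}/N$. Thus (9) fails for a large constant $L$, and $\Pi_J(A)<e^{-\gamma^2M}$. By Lemma A.3(ii) and (15), the posterior mass of $A$ tends to zero.

Consequently, (8) fails with posterior probability tending to one. In that case, $M$ balls of radius $Lr_k$ contain $H_k(X)$ with $\mu_X$-probability at least $(1-p)^2$. Their total volume is $O(v_k)$, where $v_k=Kr_k^d=N\delta_k^d$.

For $w=d$, recursion (2) gives $v_{k+1}=v_1v_k^\alpha$, so $v_k=v_1^{1+S_k}$. Since $v_J=N^{1-d}$, we obtain $v_k=\epsilon_n^{(d-1)(1+S_k)/(1+S_J)}$. ∎

*Proof of Theorem 5.1.* (i) Put $\epsilon_n=n^{-1/(2+\kappa_\infty)}$, $K=n\epsilon_n^2$ and $J_n=\lceil\ln\ln n/\ln(1/\alpha)\rceil$. By (4), $\epsilon_n^{-\kappa_{J_n}}\lesssim K$. Also, $\ln(1/\pi_{J_n})$ is at most a power of $\ln n$. The uniform version of Theorem 3.2 and Lemma A.3(i) therefore give
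$$\sum_J\pi_J\mathcal E_{J,\rho}\ge\exp\{-(\ln\ln n)^CK\}\tag{17}$$
with probability tending to one.

Let $0<\gamma<1$ and $J\le(1-\gamma)J_n$. By (4), $\kappa_J-\kappa_\infty\gtrsim(\ln n)^{\gamma-1}$. Then (16) gives, uniformly over these depths,
$$\mathbb E\,\mathcal E_{J,\rho}\le2\exp\{-c\,e^{c(\ln n)^\gamma}K\}.$$
This is negligible compared with (17), which proves the statement on depth.

Since $\kappa_J\ge\kappa_\infty$, Theorem 3.1 gives $\sum_J\pi_J\Pi_J(\ell(F)\le\epsilon)\le\exp(-c\epsilon^{-\kappa_\infty})$. Apply Lemma A.3(ii) at the radii $(\ln\ln n)^{\pm C''}\epsilon_n$, with $C''$ large, and compare with (17). This proves the statement on the rate.

(ii) Assumption 3.1(a) holds for $J=1$, so $-\ln\mathcal E_{1,\rho}\lesssim n^{\kappa_1/(2+\kappa_1)}$ with probability tending to one. For $J\ge2$, we have $\kappa_J\ge\kappa_2>\kappa_1$. By (16),
$$\mathbb E\sum_{J\ge2}\pi_J\mathcal E_{J,\rho}\le2\exp\{-cn^{\kappa_2/(2+\kappa_2)}\},$$
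and the claim follows. ∎

## D Proof of Theorem 5.2

**Lemma D.1.** Let $\Delta$ be a random variable with mean $b$ and $|\Delta|\le\eta\le1$. Then
$$\mathrm{KL}\big(N(0,\sigma^2)\,\big\|\,N(0,\sigma^2)*\operatorname{Law}(\Delta)\big)\le C(b^2+\eta^4).$$

*Proof.* For fixed $\varepsilon$, put $G=\varepsilon\Delta/\sigma^2-\Delta^2/(2\sigma^2)$. Taylor's formula for the cumulant generating function of the bounded variable $G$ gives
$$\ln\mathbb E_\Delta e^G=\mathbb E_\Delta G+\tfrac12\operatorname{Var}_\Delta G+\tfrac16\mathbb E_\Delta(G-\mathbb E_\Delta G)^3+O\big(\eta^4(1+|\varepsilon|)^4\big).$$
Average over $\varepsilon\sim N(0,\sigma^2)$. The first two terms contribute $-b^2/(2\sigma^2)+O(\eta^4)$. The third contributes $O(\eta^4)$, because $\mathbb E\varepsilon^3=0$. The divergence is minus this average. ∎

**Proposition D.1.** Under the assumptions of Theorem 5.2, let $\kappa_\infty<\kappa<\min(\kappa_1,\kappa_\infty+1)$. There is a fixed depth $J$ such that, with probability tending to one,
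$$\mathcal E_{J,1}\ge\exp\{-n^{\kappa/(4+\kappa)}(\ln n)^C\}.$$

*Proof.* Put $N=n^{1/(4+\kappa)}$ and $K=N^\kappa$, so that $n=KN^4$. The first $L$ layers will carry $f^*$ with accuracy about $N^{-2}$, while amplifying a tiny independent perturbation of each design point. The remaining layers will make errors of size about $N^{-1}$, which these perturbations average down to $N^{-2}$. The constant $L$ is chosen in Step 4.

**Step 1: scales.** Let $N_j=N^2$ for $j\le L$ and $N_j=N$ for $j>L$. Define
$$r_0=K^{-1/d},\qquad\delta_j=r_{j-1}^\alpha,\qquad r_j=\delta_j(N_j/K)^{1/w}.$$
All of these are fixed negative powers of $N$.

For $j\le L+1$, the scale $\delta_j$ lies between $\delta_1=N^{-\kappa/\kappa_1}$ and the fixed point $\delta_*=N^{-(\kappa-2)/(\kappa_\infty-1)}$. Both exceed $1/N$. Afterward, $\delta_j$ decreases toward $N^{-(\kappa-1)/(\kappa_\infty-1)}<1/N$. Let $J$ be the first index with $\delta_J\le1/N$. It does not depend on $n$.

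Put $\tau_j=N_j\delta_j$ for $j<J$, and $\tau_J=1$. Condition (5) gives
$$2-\frac{\kappa}{\kappa_1}\le\frac\kappa3,\qquad2-\frac{\kappa-2}{\kappa_\infty-1}\le\frac{\kappa_\infty}{\kappa_\infty-1}\le\frac\kappa3 .$$
Hence $1\le\tau_j\le K^{1/3}$ for all $j$. With $b=\|f^*\|_\infty+1$, define
$$\mathcal T_j=[-b\tau_j,b\tau_j]\times[-\delta_j\ln n,\delta_j\ln n]^{w-1}.$$
This tube is covered by $O(K\ln^{w-1}n)$ cubes of side $r_j$.

**Step 2: low frequencies.** Split $f_j=f_j^{\rm lo}+f_j^{\rm hi}$ at scale $r_{j-1}$, as in Lemma A.2. Let $\mathcal L$ be the event that
$$\sup_{\mathcal X}|f_1^{\rm lo}-\tau_1f^*\mathbf e|_\infty\le C\tau_1N^{-2},\qquad\sup_{z\in\mathcal T_j}\Big|f_{j+1}^{\rm lo}(z)-\frac{\tau_{j+1}}{\tau_j}z_1\mathbf e\Big|_\infty\le C\tau_{j+1}N^{-2}\quad(1\le j<J).$$

By Lemma A.2(i), the centered events have cost $O(K\ln^Cn)$. A function with frequencies in $\{|\xi|\le1/r\}$ has the same RKHS norm for $Z^{\rm lo}$ as for $Z$. For the first layer, Lemma A.1(iii) with smoothness $2d/\kappa$ provides such a shift, with squared norm $O(K)$.

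For the other layers, apply the multiplier $\chi(2r_j\xi)$ to the function in Lemma A.1(iv). This does not increase its norm, and it changes its values by less than any fixed power of $1/n$. The resulting shift has squared norm $O(\tau_j\tau_{j+1}^2)=O(K)$. Thus
$$\mathbb P(\mathcal L)\ge\exp(-K\ln^Cn).\tag{18}$$

**Step 3: independent perturbations.** With probability tending to one, the design points are $n^{-3}$-separated. Fix such a design and put $R=n^4$. Let $\psi\ge0$ be a nonzero smooth function supported in $\{2\le|\xi|\le4\}$. The spectral density of a coordinate of $f_1^{\rm hi}$ is at least $cR^{-2\alpha-d}\psi(\xi/R)$.

The matrix $\big(\hat\psi(R(X_i-X_l))\big)_{i,l}$ has a constant positive diagonal, and its other entries are $O(n^{-2})$. So the covariance matrix of $(f_1^{\rm hi}(X_i))_{i\le n}$ dominates $\varsigma^2I$, where $\varsigma=cR^{-\alpha}=o(\delta_1)$. We may therefore write
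$$f_1^{\rm hi}(X_i)=V_i+\varsigma\xi_i,$$
where the $\xi_i$ are independent standard normal vectors in $\mathbb R^w$, and $V$ is an independent centered Gaussian vector with variances $O(\delta_1^2)$.

Condition each $\xi_i$ on $|\xi_i|\le\ln n$. For large $n$, this conditioning event has probability at least $1/2$. Let $\omega$ collect the low-frequency parts, the vector $V$, and $f_2^{\rm hi},\dots,f_J^{\rm hi}$. Given $\omega$, the trajectory $Z_{ij}=H_j(X_i)$ and the error $\Delta_i=F(X_i)-f^*(X_i)$ depend only on $\xi_i$. The errors are thus conditionally independent.

Fix low-frequency parts in $\mathcal L$. By Lemma A.2(iii) and a union bound, with probability tending to one,
$$\max_i|V_i|_\infty\le\tfrac12\delta_1\ln n,\qquad\sup_{\mathcal T_{j-1}}|f_j^{\rm hi}|_\infty\le\tfrac12\delta_j\ln n\quad(2\le j\le J).\tag{19}$$
On (19), induction shows that $Z_{ij}\in\mathcal T_j$ for $1\le j<J$ and all permitted values of $\xi_i$. It also gives
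$$\Delta_i=O(N^{-2}\ln n)+\sum_{j=L+1}^J\tau_j^{-1}f_{j,1}^{\rm hi}(Z_{i,j-1}),\qquad|\Delta_i|\lesssim N^{-1}\ln n,\tag{20}$$
where $f_{j,1}$ is the first coordinate of $f_j$.

**Step 4: the errors are almost centered.** Keep the low-frequency parts fixed, but do not condition on (19). Since $\kappa>4$, we can choose $0<p<w$ with $\zeta=(\kappa-2)p/w-2>0$. Let $Z'_{ij}$ be the trajectory obtained from the same $\omega$ and an independent copy of $\xi_i$. Put
$$u_j=\mathbb E\big(|Z_{ij}-Z'_{ij}|/\delta_j\big)^{-p},\qquad1\le j<J .$$
Since $p<w$, we have $u_1\lesssim n^{4\alpha p}$.

Let $j+1<J$. Given the two trajectories up to level $j$, their difference at level $j+1$ is Gaussian in $\mathbb R^w$ with independent coordinates. By Lemma A.2(ii) and $r_j\le\delta_j$, the common standard deviation of these coordinates is at least
$$c\,\delta_{j+1}\min\big(1,|Z_{ij}-Z'_{ij}|/\delta_j\big)^\alpha.$$
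The negative $p$th moment of the norm of a standard normal vector in $\mathbb R^w$ is bounded uniformly over shifts. Jensen's inequality therefore gives $u_{j+1}\le C(1+u_j^\alpha)$, and so $u_j\lesssim n^{4p\alpha^j}$. Choose $L$ with $4p\alpha^L(4+\kappa)\le\zeta$. Then $u_j\lesssim N^\zeta$ for $L\le j<J$.

For $j>L$, let $B_{ij}$ be the average of $\tau_j^{-1}f_{j,1}^{\rm hi}(Z_{i,j-1})$ over $\xi_i$. The field $f_j^{\rm hi}$ is independent of $Z_{i,j-1}$ and $Z'_{i,j-1}$, and $\delta_j/\tau_j\le1/N$. Lemma A.2(ii) therefore gives
$$\mathbb EB_{ij}^2=\tau_j^{-2}\,\mathbb E\big[f_{j,1}^{\rm hi}(Z_{i,j-1})f_{j,1}^{\rm hi}(Z'_{i,j-1})\big]\lesssim N^{-2}\Big(\frac{r_{j-1}}{\delta_{j-1}}\Big)^pu_{j-1}\lesssim N^{-4}.\tag{21}$$

**Step 5: the marginal likelihood.** Let $\mathcal W$ be the set of $\omega$ that satisfy $\mathcal L$, (19) and $\sum_{i,j}B_{ij}^2\le C_1K$. By (21) and Markov's inequality, $\mathbb P(\mathcal W)\ge\mathbb P(\mathcal L)/2$ for a large constant $C_1$. The set $\mathcal W$ depends on the design but not on the responses.

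Let $P_*$ be the true conditional law of the responses given the design. Let $P_\omega$ be their law when the regression values are $f^*(X_i)+\Delta_i$, with the $\xi_i$ integrated out. Both are product measures. For $\omega\in\mathcal W$, Lemma D.1 and (20) give
$$\mathrm{KL}(P_*\,\|\,P_\omega)\lesssim K+nN^{-4}\ln^4n\lesssim K\ln^4n .$$
By convexity, the same bound holds for the average $\bar P$ of $P_\omega$ over $\omega$ conditioned on $\mathcal W$.

The positive part of $\ln(dP_*/d\bar P)$ has $P_*$-expectation at most $\mathrm{KL}(P_*\,\|\,\bar P)+1$. Hence $d\bar P/dP_*\ge\exp(-K\ln^5n)$ with probability tending to one. Finally,
$$\mathcal E_{J,1}\ge\tfrac12\,\mathbb P(\mathcal W)\,\frac{d\bar P}{dP_*},$$
and (18) completes the proof. ∎

*Proof of Theorem 5.2.* For each $J\le J_0$, apply Theorem 3.1 and Lemma A.3(ii) and (iii) with $\epsilon=n^{-1/(4+\kappa_J)}$. With probability tending to one,
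$$\mathcal E_{J,1}\le\exp\{-cn^{\kappa_J/(4+\kappa_J)}\}.$$
Since $\kappa_J\ge\kappa_{J_0}>\kappa_\infty$, Proposition D.1 with $\kappa<\kappa_{J_0}$ provides a depth whose marginal likelihood dominates all of these. This proves divergence.

For the rate, it suffices to treat small $\gamma$. Put $\epsilon_n=n^{-1/(4+\kappa_\infty)}$ and $K=n\epsilon_n^4$. By Proposition D.1, for every $\gamma'>0$, we have $\sum_J\pi_J\mathcal E_{J,1}\ge\exp(-n^{\gamma'}K)$ with probability tending to one.

By Lemma A.3(iii), the set $\{\ell(F)>n^\gamma\epsilon_n\}$ contributes at most $\exp(-cn^{4\gamma}K)$ to this sum, with probability tending to one. By the uniform version of Theorem 3.1 and Lemma A.3(ii), the expected contribution of $\{\ell(F)<n^{-\gamma}\epsilon_n\}$ is at most $\exp(-cn^{\gamma\kappa_\infty}K)$. Take $\gamma'=\gamma$. ∎

## E Proofs for Section 5.2

*Proof of Corollary 5.1.* Here $\kappa_1=2d$, $\kappa_\infty=d+1$ and $w_c=2d-1>d$. Also $d/\kappa_\infty<1$, so Lipschitz smoothness suffices in Theorems 4.1 and 5.1(i). These theorems give (i). Condition (5) reduces to $d\ge3$, and $2d/\kappa_\infty<2$. Theorem 5.2 gives (ii). ∎

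*Proof of Corollary 5.2.* By (6), we have $\kappa_1>\cdots>\kappa_{J^*}\ge3$. Theorem 4.1 applies to each of these depths. It gives $\mathcal E_{J,\rho}/\mathcal E_{J^*,\rho}\to0$ for $J<J^*$. ∎

*Proof of Theorem 5.3.* Put $\kappa=4/(J-1+1/\alpha)$, so that $e_J=1/(2+\kappa)$.

**Upper bound on prior mass.** Fix a noninteger $\beta\in(1,\alpha)$, and let $L$ be large. By Gaussian concentration on unit intervals, all layers satisfy $\|f_j\|_{C^\beta[-L,L]}\le L$ outside an event of probability $O(Le^{-cL^2})$. The composition inequality
$$\|f\circ H\|_{C^\beta}\lesssim\|f\|_{C^\beta}\big(1+\|H\|_{C^1}^\beta+\|H\|_{C^\beta}\big)$$
(Hörmander, 1976, Appendix A) then gives $\|F\|_{C^\beta}\lesssim L^{1+\beta(J-1)}$ by induction.

Let $h=aL^{-(J-1)-1/\beta}$. On $[-h,h]$, the function $F$ is within $O(a^\beta)$ of a polynomial of degree at most $\lfloor\beta\rfloor$. These polynomials form a finite-dimensional space, which is closed under convergence in measure and does not contain $\operatorname{sgn}$. Therefore
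$$\inf_P\int_{-1}^1\min\{1,(P-\operatorname{sgn})^2\}\,dx>0.$$
Rescaling and taking $a$ small gives $\ell(F)^2\gtrsim h$. Letting $\beta$ approach $\alpha$, we obtain, for every $0<\kappa'<\kappa$ and all small $\epsilon$,
$$\Pi_J(\ell(F)\le\epsilon)\le\exp(-\epsilon^{-\kappa'}).\tag{22}$$

**Lower bound on prior mass.** Let $\phi$ be smooth, odd and nondecreasing, with $\phi=1$ on $[1/4,\infty)$. Let $\psi$ be smooth and odd, with $\psi(z)=z$ on $[0,1/4]$, $0\le\psi\le1/2$ on $[0,\infty)$, and $\psi=0$ on $[1/2,\infty)$. Define
$$g_j=\phi+L\psi\quad(j<J),\qquad g_J(z)=\phi(L^{1/\alpha}z).$$
After a smooth cutoff outside $[-L,L]$, each $g_j$ has squared RKHS norm $O(L^2)$. For $g_J$, this follows from the scaling of the Sobolev seminorm of order $\alpha+1/2$.

For each $j$, impose the following requirements:

- $|f_j-g_j|\le L^{-1}$ on $[-L,L]$;
- $|f_j-g_j|\le L^{-k-1}$ within distance $L^{-k}$ of $\{-1,0,1\}$, for $1\le k\le J$.

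By Lemma A.1(ii) and $\alpha>1$, their total cost is $O(L^2)$. On this event, all intermediate values lie in $[-L,L]$, and $|F|\le2$.

We bound the error for $x>0$, the other side being symmetric. For $j<J$ and $L^{-J-1}\le z\le L$,
$$f_j(z)\ge\min(Lz,1)-\min(z,L^{-1})\ge\tfrac12\min(Lz,1).$$
Thus $H_i(x)\ge\min\{(L/2)^ix,1/2\}$ for $i<J$ and $x\ge L^{-J-1}$. Put $x_0=L^{-1/\alpha}(L/2)^{1-J}$. There are three regions.

- If $(L/2)^{-i}\le x\le(L/2)^{1-i}$ with $1\le i<J$, then $H_i(x)\ge1/2$. Successive layers give $|H_{i+k}(x)-1|\le L^{-k}$ for $1\le k\le J-i$. This interval contributes $O(L^{1-i-2(J-i)})=O(L^{-J})$ to the squared error.
- If $x_0\le x\le(L/2)^{1-J}$, then $g_J(H_{J-1}(x))=1$. This interval contributes $O(L^{-J-1})$.
- The interval $[0,x_0]$ contributes $O(x_0)$.

Hence $\|F-f^*\|_{L^2(\mu_X)}^2\lesssim L^{-(J-1)-1/\alpha}$. Choosing $L$ accordingly gives, for small $\epsilon$,
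$$\Pi_J\big(\|F-f^*\|_{L^2(\mu_X)}\le\epsilon,\ \|F-f^*\|_\infty\le3\big)\ge\exp(-C\epsilon^{-\kappa}).\tag{23}$$

**Posterior statements.** The contraction claim follows from (22), (23) and Lemma A.3, as in the proof of Theorem 4.1.

Now let $\rho\in(0,1]$. By (22) and Lemma A.3(ii) and (iii), applied with $\epsilon=n^{-1/8}$, there is $a>0$ such that $\max_{J\le J_0}\mathcal E_{J,\rho}\le e^{-n^a}$ with probability tending to one. By (23) and Lemma A.3(i), each fixed depth satisfies $\mathcal E_{J,\rho}\ge\exp(-Cn^{1-2e_J})$ with probability tending to one. Since $e_J\to1/2$, some depth has $1-2e_J<a$. Therefore $\Pi_\rho(J\le J_0\mid\mathcal D_n)\to0$. ∎
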